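# The Exact Cost of Data Splitting for Signal Strength Estimation in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Data splitting gives a covariance-free estimator of the signal strength in logistic regression, provided that each half of the sample has more observations than features. We determine what splitting costs when this condition fails. Suppose that $n>p$ observations are divided into $L$ folds of size $p-k$, which exchange real-valued, piecewise analytic summaries for as many rounds as they like. We prove that with fewer than $Lk^2/(2L-2)$ numbers, no procedure can detect a signal of any strength uniformly over the covariance. An estimator based on Gaussian elimination matches this threshold, including its leading constant. For two halves the threshold is $(p-n/2)^2$. The proof also shows that two parties holding $d\times d$ matrices $A$ and $B$ need exactly $d^2$ such messages to compute one entry of $(A+B)^{-1}$.

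## 1. Introduction

Let $(\boldsymbol X_i,Y_i)$, $i\le n$, be independent, with $\boldsymbol X_i\sim N(0,\Sigma)$ in $\mathbb R^p$, $\Sigma$ positive definite, and

$$\mathbb P(Y_i=1\mid \boldsymbol X_i)=\rho'(\boldsymbol X_i^\top\beta_*),\qquad \rho(t)=\log(1+e^t).$$

When $n/p\to\delta$, the corrections that make logistic inference valid depend on the signal strength $\kappa=(\beta_*^\top\Sigma\beta_*)^{1/2}$ (Sur & Candès, 2019).

Li & Liu (2026) estimate $\kappa$ without knowing $\Sigma$. On each half of the data they fit a logistic model with a penalty proportional to $\sum_i(\boldsymbol X_i^\top\beta)^2$, and they evaluate each fit on the other half. Their statistics are unchanged by invertible linear transformations of the features, so their accuracy is the same for every $\Sigma$. The halves interact only through $2p+O(1)$ numbers. The method requires $\delta>2$, although the same fit on the full sample exists for all $\delta>1$.

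Is the range $1<\delta<2$ lost by this estimator, or by splitting itself? One might hope to recover it with another penalty, more rounds of cross-fitting, or an average over many splits. We show that none of these helps unless the halves exchange about $(1-\delta/2)^2p^2$ numbers, and that this amount suffices.

### 1.1. Contributions

**First**, we prove a finite-sample lower bound for any number of folds and any number of rounds. Below an explicit budget, no test has worst-case power above its level, and every linearly invariant statistic has a law that does not depend on $\kappa$.

**Second**, we prove the deterministic theorem behind this bound. A protocol below the budget has an output that is analytic across almost every design of rank $p-1$. This also gives the exact two-way complexity of a matrix inversion problem of Luo & Tsitsiklis (1993).

**Third**, we construct a splitting estimator for every $1<\delta<L$. It is root-$n$ consistent uniformly in $\Sigma$, at a cost arbitrarily close to the lower bound.

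### 1.2. Related work

**Signal strength with unknown covariance.** Sur & Candès (2019), Yadlowsky et al. (2021) and Li & Liu (2026) invert an observable proxy for $\kappa$. Chen et al. (2024) obtain root-$n$ consistency from moment identities when the sample covariance is invertible. Our proxy rests on the same moment. Kong & Valiant (2018) show that fewer than $p$ observations suffice when the condition number is bounded, and that order $p$ are needed in linear models when it is not. These works do not restrict how parts of the sample interact.

**Communication measured in bits.** Braverman et al. (2016) prove lower bounds for distributed estimation. Dagan et al. (2019) prove a quadratic one-way bound for finding an approximate null vector. Worst-case regression and integer singularity are studied by Ghadiri et al. (2024), Chu & Schnitger (1991) and Wang (2026). Such bounds do not apply to exact real summaries. In our model, discrete messages are free.

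**Communication measured in real numbers.** Our model descends from Abelson (1980), whose lower bound is the rank of a mixed Hessian. The closest work is Luo & Tsitsiklis (1993). For an entry of $(A+B)^{-1}$, they note that Abelson's method gives only order $d$, and they obtain order $d^2$ for a restricted class of protocols. We need only piecewise analyticity, and we obtain the exact constant. Our proof uses the standard product structure of transcripts (Yao, 1979). Lemma A.2 borrows the idea of generic coordinates from the theory of generic initial ideals (Eisenbud, 1995, §15.9).

## 2. Overview of the splitting model and the threshold

Divide the design $\mathbf X\in\mathbb R^{n\times p}$ into $L\ge2$ folds $\mathbf X_1,\dots,\mathbf X_L$ of $m=n/L$ rows each. Throughout, $m<p\le n$. The *deficit* of a fold is $k=p-m$.

**Definition 2.1.** A *splitting procedure* is a finite sequence of real messages

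$$M_t=\phi_t(\mathbf X_{j_t},M_1,\dots,M_{t-1}),$$

followed by an output $T$ of the same form. The maps may also depend on the whole response vector $Y$ and on an independent random seed, and $T$ is jointly measurable. For each fixed $Y$ and seed, we view the messages and the output as functions of $\mathbf X$.

- The procedure is *regular* if each of these functions is real analytic on an open set whose complement has measure zero.
- It has *cost* at most $N$ if, at almost every $\mathbf X$, at most $N$ messages fail to be locally constant. The output is not charged.

Some regularity is necessary, because interleaving digits packs a whole fold into one number. The condition holds for every function built from polynomials and the exponential by finitely many compositions, comparisons and optimizations (van den Dries & Miller, 1994). It therefore covers ridge, lasso, minimum-norm and leave-one-out logistic fits, including the statistics $S_1,S_2,S_3$ of Li & Liu (2026). Since a fold may send zero for free, the order of speaking can also be chosen adaptively.

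The threshold is

$$N_*=\min\Big\{\tfrac12\Big(k^2+\sum_{j=1}^{L-1}r_j^2\Big):\ r_j\in\mathbb Z_{\ge0},\ \sum_{j=1}^{L-1}r_j=k\Big\}. \tag{1}$$

The minimum is attained when the $r_j$ differ by at most one, so

$$\frac{Lk^2}{2(L-1)}\le N_*\le\frac{Lk^2}{2(L-1)}+\frac{L-1}{8}.$$

For two halves, $N_*=k^2$. With $p=800$ and $n=1200$, this is 40,000 numbers, whereas two coefficient vectors contain 1,600.

Section 3 states the lower bound, and Section 4 derives it from a geometric theorem. Section 5 gives the matching estimator. The two longer proofs are in the appendices.

## 3. A lower bound for folds smaller than the dimension

**Theorem 3.1.** *Let $T$ be the output of a regular splitting procedure of cost less than $N_*$. There are covariance matrices $\Sigma_r$, vectors $b_r$ with $b_r^\top\Sigma_rb_r=1$, and a law $Q$ with the following property. For every $\kappa\ge0$, the law of $T$ under $(\Sigma,\beta_*)=(\Sigma_r,\kappa b_r)$ converges weakly to $Q$ as $r\to\infty$.*

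*The same holds if $T$ is a continuous function of the outputs of finitely many such procedures, each with its own partition into folds.*

**Corollary 3.2.** *Let $T$ be as in Theorem 3.1, and let $0\le\kappa_0<\kappa_1$.*

1. *For every $\Delta<(\kappa_1-\kappa_0)/2$,*
$$\sup_{(\Sigma,\beta_*):\ \kappa\in\{\kappa_0,\kappa_1\}}\mathbb P(|T-\kappa|>\Delta)\ge\tfrac12 .$$
2. *If $T\in\{0,1\}$ is a test, its worst-case power at $\kappa_1$ is at most its worst-case size at $\kappa_0$.*
3. *If $T$ is unchanged by $\mathbf X\mapsto\mathbf XA$ for all invertible $A$, then its law does not depend on $\kappa$, even when $\Sigma=I_p$.*

*Proof.* The open sets $\{t:|t-\kappa_i|>\Delta\}$, $i=0,1$, cover $\mathbb R$. One of them has $Q$-measure at least $1/2$, and the portmanteau theorem gives part 1. For part 2, the two rejection probabilities have the same limit. For part 3, any two parameters with equal $\kappa$ are related by a linear change of features. The law of $T$ therefore depends only on $\kappa$, and it must equal $Q$. ∎

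*Remark 3.3.* The last sentence of Theorem 3.1 covers means and medians over any finite number of random splits. Each split may spend its own budget of $N_*-1$ numbers.

## 4. On the behavior near rank-deficient designs

Let $\mathcal S$ be the set of designs $[G,\,G\theta]$ such that $\theta\in\mathbb R^{p-1}$, the matrix $G\in\mathbb R^{n\times(p-1)}$ has full column rank, and each fold of $G$ has full row rank. This is an open subset of the manifold of matrices of rank $p-1$. "Almost every" on $\mathcal S$ refers to Lebesgue measure in $(G,\theta)$.

**Theorem 4.1.** *Fix $Y$ and the seed. If a regular splitting procedure has cost less than $N_*$, then almost every point of $\mathcal S$ has a neighborhood in $\mathbb R^{n\times p}$ on which the output is analytic.*

Regularity alone does not imply this, because $\mathcal S$ is a null set. For example, the least squares residual is regular, but it is discontinuous on $\mathcal S$.

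The proof must use the order of the messages. For a fixed $v$, the product set $\prod_j\{\mathbf X_jv=0\}$ has codimension only $n$ and consists of rank-deficient designs. So short certificates of rank deficiency exist, and the point is that the folds cannot find one. Appendix A shows this by following a right null vector and a left null vector through the transcript.

*Proof of Theorem 3.1.* For $\theta\in\mathbb R^{p-1}$, let $\Sigma_r$ be the covariance of $(g,\ g^\top\theta+z/r)$, where $(g,z)\sim N(0,I_p)$. Put $b_r=r(-\theta,1)$. Under $\beta_*=\kappa b_r$, the linear predictor is $\kappa z$, and the design is

$$\mathbf X^{(r)}=[G,\ G\theta+\boldsymbol z/r].$$

Fix a seed and one of the $2^n$ response vectors. By Theorem 4.1, $T(\mathbf X^{(r)})\to T([G,G\theta])$ for almost every $(G,\theta)$ and every $\boldsymbol z$. This convergence is preserved by continuous functions of finitely many outputs. By Fubini's theorem, we can fix $\theta$ so that it holds almost surely, for all response vectors at once.

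For every $\kappa$, the responses are independent fair bits, by the symmetry of $z$. They are also independent of $G$ and of the seed. The law of the limit therefore does not depend on $\kappa$. ∎

**Corollary 4.2.** *Two parties hold real $d\times d$ matrices $A$ and $B$. The least cost of a regular protocol that outputs $[(A+B)^{-1}]_{11}$ for almost all inputs is exactly $d^2$.*

*Proof.* Sending $A$ costs $d^2$. Conversely, take $n=p=2d$ and $L=2$, so that $N_*=d^2$. Write $\mathbf X_j=[P_j,Q_j]$, and run the protocol on $A=P_1^{-1}Q_1$ and $B=-P_2^{-1}Q_2$. These maps are analytic submersions off a closed null set, so regularity and cost are preserved.

On $\mathcal S$, the matrix $A+B$ is singular wherever it is defined. Its $(1,1)$ cofactor is nonzero on a nonempty open subset of $\mathcal S$: take $P_j=I$ and $A+B=I-\mathbf 1\mathbf 1^\top/d$. The output is unbounded near every point of that subset, so Theorem 4.1 forces a cost of at least $d^2$. ∎

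## 5. Elimination across folds to estimate the signal strength

Put $y=2Y-1$. With $Z\sim N(0,1)$, our proxy is the residual standard deviation

$$\omega(\kappa)=\sqrt{1-\mu(\kappa)^2},\qquad \mu(\kappa)=\mathbb E[Z\tanh(\kappa Z/2)].$$

We have $0\le\mu\le\sqrt{2/\pi}$ and $\mu'>0$. Hence $\omega'<0$ on $(0,\infty)$, and no identifiability assumption is needed.

The folds jointly construct $s$ linear relations among the observations and project $y$ onto their span. Let $r_1\ge\dots\ge r_{L-1}$ attain the minimum in (1). Set $q_j=r_j$ for $j<L-1$, and $q_{L-1}=r_{L-1}+s$.

**Algorithm 1** (Signal strength estimation by elimination)

1. **Input:** the folds, an integer $1\le s\le(n-p)/(L-1)$, and an interval $[\kappa_0,\kappa_1]\subset(0,\infty)$.
2. **Forward pass.** Set $B_1=I_p$. For $j=1,\dots,L-1$, fold $j$ reduces $\mathbf X_jB_j$ to the form $[I_m\ \ *]$ by row operations. Write the last $q_j$ rows as $E_j\mathbf X_jB_j=[0\ \ I\ \ R_j]$. The fold sends $R_j$. Set $B_{j+1}=B_jK_j$, where the columns of $K_j$ form a basis of $\ker[0\ \ I\ \ R_j]$.
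3. **Backward pass.** Fold $L$ finds $C_L\in\mathbb R^{m\times s}$ of rank $s$ with $C_L^\top\mathbf X_LB_L=0$. For $j=L-1,\dots,1$, fold $j$ receives $U_{j+1}=\sum_{i>j}C_i^\top\mathbf X_i$, solves $U_{j+1}B_j=W_jE_j\mathbf X_jB_j$ for $W_j$, and sets $C_j^\top=-W_jE_j$.
4. **Proxy estimation.** The folds send $C_j^\top C_j$ and $C_j^\top y_j$. With $C$ the $n\times s$ matrix obtained by stacking the $C_j$, compute
$$\hat\omega^2=s^{-1}\,y^\top C(C^\top C)^{-1}C^\top y .$$
5. **Output:** the point $\hat\kappa\in[\kappa_0,\kappa_1]$ that minimizes $|\omega(\cdot)-\hat\omega|$.

**Theorem 5.1.** *Let $m\ge2$. Algorithm 1 is regular and has cost at most $N_*+3Ls(k+s)$. For every $\Sigma$ and every $\beta_*$ with $\kappa\in[\kappa_0,\kappa_1]$,*

$$\mathbb E(\hat\kappa-\kappa)^2\le C(\kappa_0,\kappa_1)\,L/s .$$

Taking $s=\lfloor\eta p\rfloor$ with $\eta$ small, and using Corollary 3.2, gives the sharp threshold.

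**Corollary 5.2.** *Fix $L$ and $0<\kappa_0<\kappa_1$, let $n/p\to\delta\in(1,L)$, and put*

$$c_*=\frac{(L-\delta)^2}{2L(L-1)}.$$

*If $c<c_*$, no regular procedure of cost $cp^2$ is consistent uniformly over $\Sigma$ and $\kappa\in[\kappa_0,\kappa_1]$. If $c>c_*$, there is one whose mean squared error is uniformly $O(1/n)$.*

## 6. Discussion

The threshold $\delta=2$ in Li & Liu (2026) belongs to covariance-free splitting as such. Below it, the amount that the halves must exchange grows from at most linear in $p$ to quadratic. Gaussian elimination is then optimal to leading order, however many rounds are allowed.

Three limits of the result should be kept in mind.

- Theorem 3.1 does not quantify how ill-conditioned $\Sigma$ must be. Under a known bound on the condition number, non-invariant methods escape the barrier (Kong & Valiant, 2018). Invariant methods fail at every $\Sigma$.
- Different splits are combined only through a continuous function of their outputs. Procedures that pass messages between overlapping subsets are not covered.
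- Algorithm 1 is analyzed in exact arithmetic. We have not studied its numerical stability or optimized its variance.

## A. Proof of Theorem 4.1

We repeatedly use the following standard fact. An analytic matrix-valued function has locally constant rank off a closed null set, and there its kernel and range vary analytically.

At $\mathbf X=[G,G\theta]\in\mathcal S$, let $v=v(\mathbf X)$ be the unit vector along $(-\theta,1)$. It spans $\ker\mathbf X$. The tangent space of $\mathcal S$ is $\{H:Hv\in\operatorname{col}\mathbf X\}$, and the normal space is $\{cv^\top:c^\top\mathbf X=0\}$. Differentiating $\mathbf Xv=0$ along a tangent vector $H$ gives

$$Hv+\mathbf X\,dv(H)=0. \tag{2}$$

We write $c_j$ and $H_j$ for the parts of $c$ and $H$ in fold $j$.

### A.1. Tangent spaces of a transcript

Write $M_{\le u}=(M_1,\dots,M_u)$. Call a design *$t$-good* if, on some neighborhood in $\mathbb R^{n\times p}$, each $M_{\le u}$ with $u\le t$ is analytic and has a differential of constant rank.

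At such a design, let $\mathcal T_j^u\subset\mathbb R^{m\times p}$ be the space of perturbations of fold $j$ alone that are annihilated by $dM_{\le u}$. Let $\mathcal N_j^u$ be its orthogonal complement. Then $\mathcal N_j^0=0$, and $\mathcal N_j^u$ increases with $u$.

**Lemma A.1.** *At $t$-good designs, the following hold for $u\le t$.*

1. *$\ker dM_{\le u}=\prod_j\mathcal T_j^u$. Each $\dim\mathcal N_j^u$ is locally constant, and $\sum_j\dim\mathcal N_j^u<N_*$.*
2. *$\mathcal N_j^u$ is determined by $\mathbf X_j$ and the value of $M_{\le u}$.*
3. *$\mathcal N_j^u=\mathcal N_j^{u-1}$ unless fold $j$ sends message $u$.*

*Proof.* Once the values of the messages are fixed, each equation defining a message constrains only its sender. A level set of $M_{\le u}$ is therefore a product $\prod_j\Lambda_j^u$, and message $u$ changes only its sender's factor.

Near a good design, this level set is a manifold with tangent space $\ker dM_{\le u}$. A curve in it stays in it if all folds but one are frozen. Hence the tangent space is a product, and $\mathcal T_j^u$ is the set of velocities of smooth curves in $\Lambda_j^u$ through $\mathbf X_j$. This gives the product formula and parts 2 and 3.

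The dimensions of the $\mathcal N_j^u$ are lower semicontinuous, and their sum is the locally constant rank of $dM_{\le u}$. So each is locally constant. That rank is at most the cost. ∎

### A.2. Two counting lemmas

The first lemma charges two kinds of rank-one families to a single budget.

**Lemma A.2.** *Let $\mathcal M$ be a subspace of $\mathbb R^{m\times p}$. There are nonnegative integers $\pi(1),\dots,\pi(m)$ with sum $\dim\mathcal M$ such that, for each $h$:*

1. *If $w_1,\dots,w_a$ are linearly independent and each space $\{b:bw_i^\top\in\mathcal M\}$ has dimension at least $h$, then $\pi(h)\ge a$.*
2. *Let $c$ be a smooth map from a manifold to $\mathbb R^m\setminus\{0\}$, with $\dim(\mathbb Rc+\operatorname{im}dc)\ge h$ at some point. If $\{w:c(\zeta)w^\top\in\mathcal M\}$ has dimension at least $a$ for all $\zeta$, then $\pi(h)\ge a$.*

*Proof.* Put $f(h)=\max_{F\in\mathbb R^{h\times m}}\dim F\mathcal M$ and $\pi(h)=f(h)-f(h-1)$. The function $f$ is nondecreasing, with $f(0)=0$ and $f(m)=\dim\mathcal M$.

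Call $F$ *generic* if it attains $f(h)$ and its first $h-1$ rows attain $f(h-1)$. Generic matrices form a dense open set. For generic $F$, consider the map on $F\mathcal M$ that deletes the last row. Rank–nullity gives

$$\pi(h)=\dim\{w:e_hw^\top\in F\mathcal M\},$$

where $e_h$ is the last coordinate vector of $\mathbb R^h$.

For part 1, choose a generic $F$ that maps each of the $a$ spaces onto $\mathbb R^h$. Then $e_hw_i^\top\in F\mathcal M$ for every $i$.

For part 2, let $\zeta_0$ be the given point. Choose $F_0$ with $F_0c(\zeta_0)=e_h$ that maps $\mathbb Rc+\operatorname{im}dc$ onto $\mathbb R^h$. Then $(x,\zeta)\mapsto xF_0c(\zeta)$ is a submersion at $(1,\zeta_0)$. By the implicit function theorem, $xFc(\zeta)=e_h$ is solvable for every $F$ near $F_0$, and in particular for a generic $F$. For a solution $\zeta$, every $w$ with $c(\zeta)w^\top\in\mathcal M$ satisfies $e_hw^\top\in F\mathcal M$. ∎

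**Lemma A.3.** *Let $\ell_j(h)$, for $j\le L$ and $h\ge1$, be nonnegative integers with total less than $N_*$. There are integers $\nu_j\ge0$ such that*

$$\ell_j(\nu_j+1)<k_j:=k-\sum_{i\ne j}\nu_i\qquad\text{for every }j. \tag{3}$$

*Proof.* Start from $\nu=0$. While all $k_i\ge1$ and (3) fails for some $j$, increase that $\nu_j$ by one. Such a step increases

$$\Psi(\nu)=k\sum_i\nu_i-\sum_{i<i'}\nu_i\nu_{i'}$$

by $k_j$, where $1\le k_j\le\ell_j(\nu_j+1)$. Each $\ell_j(h)$ is used at most once. The process therefore stops, with $\Psi<N_*$.

A step lowers each $k_i$ by at most one. If some $k_j$ reached zero, we would have $\sum_{i\ne j}\nu_i=k$, and hence

$$\Psi=\tfrac12\Big(k^2+\sum_{i\ne j}\nu_i^2\Big)\ge N_*.$$

So the process stops because (3) holds. ∎

### A.3. Transversality

**Proposition A.4.** *Fix a message index $t\ge0$ and a fold $j_0$. At almost every $t$-good point of $\mathcal S$, there is no $c\ne0$ such that*

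$$c^\top\mathbf X=0,\qquad c_jv^\top\in\mathcal N_j^t\quad\text{for all }j\ne j_0 . \tag{4}$$

*Proof.* The solutions of (4) form the kernel of an analytic matrix function. Suppose that the claim fails. Then there is a nonempty open set $\Omega\subset\mathcal S$ of $t$-good points that carries an analytic, nowhere zero solution $c(\mathbf X)$.

Put $P=I-vv^\top$. For $u\le t$, define

$$A_j^u=\{b:bv^\top\in\mathcal N_j^u\},\qquad D_j^u=\{w\in\ker\mathbf X_j\cap v^\perp:c_jw^\top\in\mathcal N_j^uP\}.$$

Shrink $\Omega$ so that, for all $j$ and $u$:

- the dimensions $a_j^u=\dim A_j^u$ and $d_j^u=\dim D_j^u$ are constant;
- $c_j$ is identically zero or nowhere zero;
- the maps $(\mathbf X_j,M_{\le u})$ and $((\mathbf X_i)_{i\ne j},v,M_{\le u})$ have constant rank on $\Omega$.

Fix a base point of $\Omega$, at which all objects are evaluated unless stated otherwise. Apply Lemma A.2 to $\mathcal N_j^tP$ to obtain $\pi_j$, and extend it by zero for $h>m$. Set

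$$\ell_j(h)=\pi_j(h)+\mathbf 1\{h\le a_j^t\}.$$

Right multiplication by $P$ has a kernel of dimension $a_j^t$ on $\mathcal N_j^t$. Hence $\sum_h\ell_j(h)=\dim\mathcal N_j^t$. By Lemmas A.1 and A.3, we may fix $\nu$ satisfying (3).

**Step 1: the right null vector.** We first show that

$$1\le h\le a_j^u\quad\Longrightarrow\quad\ell_j(h)\ge k-\sum_{i\ne j}a_i^u. \tag{5}$$

Let $\Gamma$ be the fiber of $(\mathbf X_j,M_{\le u})$ in $\Omega$ through the base point. Consider the vectors $w\in\ker\mathbf X_j$ such that $\mathbf X_iw\perp A_i^u$ for all $i\ne j$. They form a space of dimension at least $k-\sum_{i\ne j}a_i^u$.

By definition, $\mathcal T_i^uv=(A_i^u)^\perp$. For such a $w$ we can therefore choose $H_i\in\mathcal T_i^u$ with $H_iv=-\mathbf X_iw$ for $i\ne j$, and set $H_j=0$. Then $Hv+\mathbf Xw=0$, so $H$ is tangent to $\mathcal S$ and hence to $\Gamma$. By (2), $w-dv(H)\in\mathbb Rv$. Thus $w$ lies in the linear span of $v(\Gamma)$.

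This span therefore has some dimension $e\ge k-\sum_{i\ne j}a_i^u$. Choose a basis $v,v^1,\dots,v^{e-1}$ of it from $v(\Gamma)$. By Lemma A.1(2), $\mathcal N_j^u$ is constant along $\Gamma$. So for each $v^r$ there is an $a_j^u$-dimensional space of vectors $b$ with $b(Pv^r)^\top\in\mathcal N_j^tP$. The vectors $Pv^r$ are linearly independent, and Lemma A.2(1) gives $\pi_j(h)\ge e-1$. Since $h\le a_j^u\le a_j^t$, this proves (5).

It follows that

$$a_j^u\le\nu_j\qquad\text{for all }j\text{ and all }u\le t. \tag{6}$$

Indeed, (6) holds at $u=0$, and a message changes only its sender's $a_j$. At a first violation, (5) with $h=\nu_j+1$ would give $\ell_j(\nu_j+1)\ge k_j$, contrary to (3).

**Step 2: the left null vector.** Let $\Gamma_i^u$ be the manifold of points of $\Omega$ that differ from the base point only in fold $i$ and have the same $v$ and the same $M_{\le u}$. By (2), its tangent space is

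$$V_i^u=\{H_i\in\mathcal T_i^u:H_iv=0\}.$$

For $j\ne i$, put

$$\tau_{ij}^u=\dim\big(\mathbb Rc_j+dc_j(V_i^u)\big).$$

We establish three inequalities. Along $\Gamma_i^u$, the objects $\mathbf X_j$, $v$ and $\mathcal N_j^u$ are constant. If $\tau_{ij}^u\ge1$, then $c_j$ is nowhere zero. Applying Lemma A.2(2) to $c_j$ on $\Gamma_i^u$, with the spaces $D_j^u$, gives

$$1\le h\le\tau_{ij}^u\quad\Longrightarrow\quad d_j^u\le\ell_j(h). \tag{7}$$

For $j\ne j_0$, condition (4) keeps $c_j$ in the fixed space $A_j^t$ along $\Gamma_i^t$. With (6), this gives

$$\tau_{ij}^t\le\nu_j\qquad(j\ne j_0). \tag{8}$$

The third inequality is

$$\sum_{j\ne i}\tau_{ij}^u\ge k-d_i^u. \tag{9}$$

To prove it, let $W=\ker\mathbf X_i\cap v^\perp$, which has dimension $k-1$. Define the linear map

$$\psi:\prod_{j\ne i}\big(\mathbb Rc_j+dc_j(V_i^u)\big)\to W^*,\qquad\psi\big((b_j)\big)=\sum_{j\ne i}b_j^\top\mathbf X_j\big|_W .$$

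Differentiate $c^\top\mathbf X=0$ along $H_i\in V_i^u$ and restrict to $W$. The result shows that $c_i^\top H_i|_W$ lies in the image of $\psi$.

The orthogonal complement of $V_i^u$ is $\mathcal N_i^u+\{bv^\top:b\in\mathbb R^m\}$. Hence the common kernel in $W$ of the functionals $c_i^\top H_i$ is exactly $D_i^u$. So $\psi$ has rank at least $k-1-d_i^u$.

The vector $(c_j)_{j\ne i}$ lies in the kernel of $\psi$. It is nonzero, because $c\ne0$ and $\mathbf X_i$ has full row rank. Rank–nullity gives (9).

**Step 3: a graph that cannot become empty.** At time $u$, draw an edge $i\to j$ between distinct folds when $\tau_{ij}^u>\nu_j$.

If $d_i^u<k_i$, then (9) gives $\sum_{j\ne i}\tau_{ij}^u>\sum_{j\ne i}\nu_j$, so $i$ has an outgoing edge. If $j$ has an incoming edge, then (7) and (3) give $d_j^u\le\ell_j(\nu_j+1)<k_j$, so $j$ has an outgoing edge. A nonempty graph therefore contains a path $i\to j\to j'$. These two edges have different tails and different heads.

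At time $0$, any fold with $c_i\ne0$ has $d_i^0=0<k_i$, so the graph is nonempty. By Lemma A.1(3), a message affects only the edges that leave its sender. One of two edges with different tails therefore survives each message, and the graph is nonempty at time $t$.

It then has two edges with different heads. One of these heads is not $j_0$, which contradicts (8). ∎

### A.4. Propagation of analyticity

We show by induction that almost every point of $\mathcal S$ is $t$-good, treating the output as one final step. The case $t=0$ is trivial.

Let $j_0$ be the fold that acts at step $t+1$. Take a $t$-good point of $\mathcal S$ at which (4) has no nonzero solution. By the induction hypothesis and Proposition A.4, almost every point qualifies.

The map $\Phi=(\mathbf X_{j_0},M_{\le t})$ has constant rank near this point, with kernel $\prod_{j\ne j_0}\mathcal T_j^t$. By the rank theorem, there are analytic coordinates $(x,x')$, ranging over a box, in which $\Phi$ depends only on $x$ and the $x'$ directions span its kernel.

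The absence of solutions to (4) says that no nonzero normal vector of $\mathcal S$ is orthogonal to this kernel. Hence the restriction of $x$ to $\mathcal S$ is a submersion near the point.

Each of $M_1,\dots,M_{t+1}$ is a function of $\Phi$, and so of $x$ alone. By regularity and Fubini's theorem, there is an open set $O$ of values of $x$, of full measure, on which $M_{\le t+1}$ is analytic and has locally constant rank. Every point with $x\in O$ is $(t+1)$-good.

A submersion pulls null sets back to null sets, so almost every nearby point of $\mathcal S$ has $x\in O$. Countably many such neighborhoods cover the qualifying points, which completes the induction. The last step uses Proposition A.4 only for the charged messages, and it gives the analyticity of the output. ∎

## B. Proof of Theorem 5.1

**The algorithm is well defined.** We have $q_j\le m$, because $m-k/(L-1)=(n-p)/(L-1)\ge s$.

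The matrix $B_j$ depends only on earlier folds and has full column rank $p_j=p-\sum_{i<j}q_i$. Here $p_j\ge m$ for $j<L$, and $p_L=m-s$. So for almost every design, the leading $m\times m$ block of $\mathbf X_jB_j$ is invertible for $j<L$, and $\mathbf X_LB_L$ has rank $m-s$.

By construction, $U_LB_L=0$. If $U_{j+1}B_{j+1}=0$, the rows of $U_{j+1}B_j$ annihilate the kernel of $E_j\mathbf X_jB_j$. Hence $W_j$ exists and is unique, and $U_jB_j=0$. At $j=1$ this reads $C^\top\mathbf X=0$. The matrix $C$ has rank $s$ because $C_L$ does.

With all bases in echelon form, the messages are rational functions of $\mathbf X$. The output is piecewise analytic because $\omega$ is analytic with $\omega'<0$ on $(0,\infty)$.

**Cost.** The forward pass sends

$$\sum_{j<L}q_j(p_j-m)=\sum_{j<L}r_j\Big(k-\sum_{i<j}r_i\Big)+sr_{L-1}\le N_*+sk$$

numbers. The rows of $U_j$ lie in the left null space of $B_j$, which is known to all folds and has dimension at most $k+s$. Sending $U_j$ therefore takes at most $s(k+s)$ numbers. The proxy step takes at most $s^2+s$ numbers per fold. The total is at most $N_*+3Ls(k+s)$.

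**Accuracy.** Let $\Pi(\mathbf X)$ be the orthogonal projection onto the column space of $C$. Let $O=\operatorname{diag}(O_1,\dots,O_L)$ be orthogonal. Replacing $\mathbf X$ by $O\mathbf X$ leaves every $R_j$ and $B_j$ unchanged and replaces $E_j$ by $E_jO_j^\top$. It replaces $C$ by $OC$, up to a change of basis. Hence $\Pi(O\mathbf X)=O\,\Pi(\mathbf X)\,O^\top$.

Put $w=\mathbf X\beta_*/\kappa$ and $\xi=y-\mu w$. Then $\Pi w=0$. The coordinates of $(w,\xi)$ are i.i.d. pairs, with

$$w_i\sim N(0,1),\qquad\mathbb E\,\xi_iw_i=0,\qquad\mathbb E\,\xi_i^2=\omega^2\ge1-2/\pi,\qquad|\xi_i|\le1+|w_i|.$$

Given $(w,y)$, the design is $w(\Sigma\beta_*/\kappa)^\top$ plus a matrix with i.i.d. centered Gaussian rows. Its conditional law is thus unchanged by any orthogonal $O$ that fixes $w$.

From now on, the subscript $j$ denotes a fold. Take the $O_j$ independent and uniform among orthogonal maps that fix $w_j$. Then

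$$\sqrt s\,\hat\omega=\|\Pi y\|\ \overset d=\ \|\Pi\,O^\top\xi\|.$$

Let $u_j=w_j/\|w_j\|$, $a_j=u_j^\top\xi_j$ and $\varrho_j=\|\xi_j-a_ju_j\|$. Let $\zeta\sim N(0,I_n)$ be independent of the data, and let $\zeta_j^\perp$ be the part of $\zeta_j$ orthogonal to $u_j$. We may realize $O_j^\top\xi_j$ as $a_ju_j+\varrho_j\zeta_j^\perp/\|\zeta_j^\perp\|$. This gives

$$\|O^\top\xi-\omega\zeta\|^2=\sum_j\Big[(a_j-\omega u_j^\top\zeta_j)^2+(\varrho_j-\omega\|\zeta_j^\perp\|)^2\Big]. \tag{10}$$

Each summand has expectation bounded by an absolute constant, by the following two estimates.

- On $\{\|w_j\|^2\ge m/2\}$, we have $a_j^2\le2(w_j^\top\xi_j)^2/m$, which has bounded mean. The complementary event has probability at most $8/m$, and on it $a_j^2\le3m$. Thus $\mathbb E\,a_j^2=O(1)$.
- The inequality $(\sqrt x-\sqrt b)^2\le(x-b)^2/b$ shows that $\|\xi_j\|-\omega\sqrt m$ and $\|\zeta_j^\perp\|-\sqrt m$ are bounded in $L^2$. Also $\big|\varrho_j-\|\xi_j\|\big|\le|a_j|$.

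So (10) has expectation $O(L)$. Since $\zeta$ is independent of $\Pi$, we have $\|\Pi\zeta\|^2\sim\chi_s^2$, and hence $\mathbb E(\|\Pi\zeta\|-\sqrt s)^2\le2$. The triangle inequality now gives

$$\mathbb E(\hat\omega-\omega(\kappa))^2=O(L/s).$$

Finally, $|\omega'|$ is bounded away from zero on $[\kappa_0,\kappa_1]$. The map from $\hat\omega$ to $\hat\kappa$ is therefore Lipschitz, and it sends $\omega(\kappa)$ to $\kappa$. ∎
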